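\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\E}{\mathbb E}
\newcommand{\En}{\mathcal E}

\title{Ladder Search: Global Optimization in Time Polynomial\\ in the Dimension and a Volume Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be a bounded function of $d$ variables, known only through its values. Suppose that an unknown convex function $g\ge f$ touches $f$ at a global minimizer, and that each sublevel set of $f$ has at most $w$ times the volume of the corresponding sublevel set of $g$. We give a randomized algorithm that minimizes $f$ globally, to accuracy $\epsilon$, in time $w^2\,\mathrm{poly}(d,\log(1/\epsilon))$ when the ranges of $f$ and $g$ are normalized. Nothing else is assumed: $f$ may be discontinuous, with any number of local minima separated by high barriers. If the sublevel sets of $g$ are well rounded, the time is linear in $w$, which is optimal. Every Lipschitz function has such a majorant, and its ratio $w$ is at most the integral that governs instance-dependent bounds in Lipschitz optimization. It can be exponentially smaller. The proof bounds an effective resistance and does not require any Markov chain to mix.
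\end{abstract}

\section{Introduction}

Model fitting, design and simulation all produce objectives with many local minima and no usable derivatives. For such problems one wants a method that provably reaches the global minimum at a cost that remains reasonable as variables are added. Achour \cite{achour} proposes Super Gradient Descent for $k$-Lipschitz functions on an interval. It moves one of two distant points toward the other, using the secant slope between them, and its extension to higher dimension is left for future work.

No extension can be efficient on all Lipschitz functions, since the worst case takes a number of evaluations exponential in the dimension $d$ \cite{nesterov}. The useful question is which property of the objective determines the cost. Two theories give partial answers. Lipschitz optimization permits arbitrary local minima, but its instance-dependent bounds are exponential in $d$ even for a cone. Convex optimization is polynomial in $d$, but its guarantees extend only to small or highly structured departures from convexity.

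This article gives one algorithm and one bound covering both settings. We place a convex function $g$ above $f$ and compare the volumes of their sublevel sets. If the ratio is at most $w$, the cost is at most $w^2$ times a polynomial in $d$ and $\log(1/\epsilon)$. The algorithm never sees $g$. For large $w$, almost all of each sublevel set of $f$ is arbitrary, and only its volume is restricted. To our knowledge, no polynomial bound was previously known under this hypothesis.

\section{State of the Art}

We review the closest families of methods and identify the ideas that we take from them.

\subsection{Lipschitz Methods}
The Piyavskii--Shubert method \cite{piyavskii,shubert} uses a known Lipschitz constant $k$ to discard regions. Extending the one-dimensional analysis of \cite{hjl}, Bachoc, Cesari and Gerchinovitz \cite{bcg} showed that the cost of finding and certifying an $\epsilon$-minimizer is governed by
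\[
\int \frac{k^d\,dx}{(f(x)-\min f+\epsilon)^d},
\]
with constants exponential in $d$. See also \cite{zhao}. DIRECT \cite{direct}, SOO \cite{munos}, AdaLIPO \cite{lipo} and SequOOL \cite{sequool} give up the certificate and do not need $k$.

\textbf{Pros}: Arbitrary local minima are allowed.

\textbf{Cons}: The known bounds are exponential in $d$, even for convex objectives.

\subsection{Random Walks for Convex Problems}
Pure adaptive search \cite{pas} draws each point uniformly from the current sublevel set. It needs only $O(d\log(1/\epsilon))$ iterations, but it does not say how to draw the points. For convex objectives, random walks give polynomial algorithms \cite{bv,kv}. They tolerate a uniform perturbation of size $\epsilon/d$ \cite{blnr}.

\textbf{Pros}: Polynomial cost, with no dependence on conditioning.

\textbf{Cons}: The analysis needs the walk to mix, which fails on badly connected sublevel sets.

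\subsection{Tempering and Population Methods}
Simulated tempering \cite{mp} makes the temperature part of the state. Diffusive nested sampling \cite{dns} does the same with sublevel sets, and our walk is of this type. Rapid mixing of tempering is known when the target decomposes into pieces that each mix well \cite{wsh}, for example translates of one smooth, strongly log-concave density \cite{glr}.

We also borrow the following ideas. Adjusting levels from visit counts is in the spirit of \cite{wl}. Our move is a form of the stretch move of \cite{gw}, with an archive of past points as in \cite{tbv}. Controlling a walk by the resistance of a subnetwork is classical \cite{chandra}. Chains that have not mixed are used for search in \cite{lsd}.

\textbf{Pros}: These methods can cross barriers and adapt to shape.

\textbf{Cons}: Mixing guarantees require control of essentially all of the mass.

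Our analysis controls only a fraction of order $1/w$ of each level.

\section{Methodology}

Let $X\subset[0,1]^d$ be a convex body with $\vol X\ge d^{-d}$, such as the cube or its inscribed ball. We assume that we can test membership in $X$ and sample from its uniform probability measure $\mu$. The objective is a Borel function $f:X\to[0,1]$.

A \emph{convex majorant} of $f$ is a continuous convex function $g\ge f$ on $X$. Write $g^*=\min g$. For $\epsilon\in(0,1/2]$, its \emph{volume ratio} is
\begin{equation}\label{eq:w}
w=\sup_{t\ge g^*+\epsilon}\frac{\mu\{f\le t\}}{\mu\{g\le t\}}\ \ge 1 .
\end{equation}
We call $g$ \emph{$\kappa$-round} if each set $K=\{g\le t\}$ with $t\ge g^*+\epsilon$ satisfies
\[
[-r,r]^d\subset K-K\subset[-\kappa r,\kappa r]^d\quad\text{for some }r>0 .
\]

\subsection{Ladder Search Implementation}

The inputs are $\epsilon$ and two integers $H\ge4d$ and $n\ge2$. Put $B=200H^5$ and $N=\lceil\sqrt n\,\rceil$. Let $Y_*=\{0,e_1,\dots,e_d\}$, and let
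\[
T_{y,s}(x)=y+e^s(x-y)
\]
be the map that moves $x$ toward or away from an \emph{anchor} $y$.

A \emph{ladder of height $h\le H$} consists of thresholds $\tau_1\ge\dots\ge\tau_h$ and lists of anchors $Y_1,\dots,Y_h$. Its levels are $A_0=X$ and $A_j=\{x\in X:f(x)\le\tau_j\}$. A state is a pair $(x,j)$ with $x\in A_j$.

An \emph{excursion} starts at $(x,0)$ with $x\sim\mu$. At each step it ends with probability $1/n$. Otherwise it makes one of the following moves from its current state $(x,j)$.
\begin{itemize}
\item \emph{Up}, with probability $1/2$. Go to $(x,j+1)$ if $j<h$ and $x\in A_{j+1}$. Otherwise stay.
\item \emph{Down}, with probability $1/4$. Go to $(x,j-1)$ if $j\ge1$. If $j=0$, the excursion ends.
\item \emph{Sideways}, with probability $1/4$. If $j=0$, stay. Otherwise choose $Y_*$ or $Y_j$ by a fair coin, and draw $y$ uniformly from that list. Draw $\ell$ uniformly from $\{0,\dots,3H\}$ and $s$ uniformly from $[-2^{-\ell}/d,\,2^{-\ell}/d]$. If $T_{y,s}(x)\in A_j$, go to $(T_{y,s}(x),j)$ with probability $\min(1,e^{ds})$. In all other cases stay.
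\end{itemize}
Each state occupied, counted with repetition, is a \emph{visit}. A visit costs at most one evaluation of $f$.

A \emph{batch} runs $n$ independent excursions one after another. It is interrupted as soon as some level has received more than $Bn$ visits, and that level is then called \emph{crowded}. Crowding is evidence that the level has large volume, so the algorithm lowers its threshold.

\begin{algorithm}[ht]
\caption{Ladder Search}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $f$, $\epsilon$, $H$, $n$. \textbf{Initialize:} $t_-=0$, $t_+=1$.
\While{$t_+-t_->\epsilon$}
\State Put $t=(t_-+t_+)/2$. If \Call{Search}{$t$} succeeds, set $t_+=t$. Otherwise set $t_-=t$.
\EndWhile
\State \textbf{Return} the best point evaluated.
\Statex
\Procedure{Search}{$t$}
\State Put $\theta_i=t+\epsilon\big((1+\frac1{2d})^i-1\big)$ for $0\le i\le H$, and $\tau_1=\dots=\tau_H=\theta_H$.
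\For{$h=0,\dots,H$}\label{line:pass}
\State Run a batch on the ladder of height $h$.
\State If a value at most $t$ has been seen, \textbf{return} success.
\State If level $0$ is crowded, \textbf{return} failure.
\If{a level $j\ge1$ is crowded, with $\tau_j=\theta_i$}
\State Set $\tau_{j'}=\min(\tau_{j'},\theta_{i-1})$ for $j\le j'\le H$.
\State Discard $Y_1,Y_2,\dots$ and restart the loop of line \ref{line:pass} at $h=0$.
\EndIf
\State Form $Y_{h+1}$ from $N$ independent uniform draws among this batch's visits to level $h$. If there are none, put $Y_{h+1}=Y_*$.
\EndFor
\State \textbf{return} failure.
\EndProcedure
\end{algorithmic}
\end{algorithm}

When a threshold $\theta_i$ is lowered we have $i\ge1$, because a visit to a level with threshold $\theta_0=t$ already gives success. We call one execution of the loop of line \ref{line:pass} a \emph{pass}.

\subsection{Theoretical Convergence Guarantee}

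We first recall four known facts. We write $\avg_S$ for the mean over a set $S$, and $\mathbb B(\rho)$ for the Euclidean ball of radius $\rho$ about the origin.
\begin{itemize}
\item[(F1)] If $C$ is a convex body of diameter $D$ and $\psi$ is Lipschitz, then $\int_C(\psi-\avg_C\psi)^2\le D^2\int_C|\nabla\psi|^2$ \cite{pw,bebendorf}.
\item[(F2)] A convex body $K$ with centroid $z$ satisfies $K-K\subset(d+1)(K-z)$ \cite{bf}.
\item[(F3)] Suppose the uniform law on a convex body $K$ has mean zero and identity covariance. Then $\mathbb B(1)\subset K\subset\mathbb B(d+1)$ \cite{kls}. For each unit vector $v$, the variable $v\cdot x$ has density at most $1$ and is nonnegative with probability at least $1/e$ \cite{lv}.
\item[(F4)] If $Z_1,\dots,Z_n$ are independent copies of $Z\ge0$, then \cite{maurer}
\[
\mathbb P\Big(\sum_iZ_i\le \tfrac n2\,\E Z\Big)\le\exp\Big(-\frac{n(\E Z)^2}{8\,\E Z^2}\Big).
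\]
\end{itemize}

\begin{theorem}\label{main}
There is an absolute constant $c$ with the following property. Let $g$ be a convex majorant of $f$ with volume ratio $w$ and with $\max g-g^*\le L$, where $L\ge1$. Let $H\ge2d\log_2(2L/\epsilon)$. Suppose that either
\begin{itemize}
\item[(a)] $n\ge H^cw^2$, or
\item[(b)] $g$ is $\kappa$-round and $n\ge(\kappa H)^cw$.
\end{itemize}
Then Algorithm \ref{alg} makes at most $800H^{10}n$ visits, and with probability at least $4/5$ it returns a point $x$ with
\[
f(x)\le g^*+2\epsilon .
\]
In particular, if $g^*=\min f$, then $x$ is a global $2\epsilon$-minimizer.
\end{theorem}

On the cube or the ball, a visit takes $O(d)$ real-number operations, so the theorem bounds time as well as evaluations.

\begin{proof}
Part 1 builds a nested sequence of convex bodies, one for each level. Parts 2 to 5 show that an uncrowded batch visits the highest of these bodies thoroughly. Part 6 turns those visits into anchors for the next level, and Part 7 assembles the argument.

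\medskip\noindent\textbf{Part 1: Convex bodies inside the levels.}

Put $V(t)=\mu\{g\le t\}$, and let $x^*$ minimize $g$. Shrinking $\{g\le t\}$ toward $x^*$ gives
\begin{equation}\label{eq:scale}
V(t)\le\Big(\frac{t-g^*}{s-g^*}\Big)^dV(s)\qquad(g^*<s\le t).
\end{equation}
Thus $V$ is continuous on $(g^*,\infty)$, and $V(g^*+\epsilon)\ge(\epsilon/L)^d\ge2^{-H}$. In particular $w\le2^H$.

For $0\le j\le H$ we define a convex body $K_j$ with
\[
\mu(K_j)=\frac{2^{-j}}{2w}.
\]
If this number exceeds $V(g^*+\epsilon)$, let $K_j=\{g\le s\}$ for the least $s$ that gives this measure. Otherwise obtain $K_j$ by shrinking $\{g\le g^*+\epsilon\}$ toward $x^*$. These bodies are nested, $K_H\subset\{f\le g^*+\epsilon\}$, and
\begin{equation}\label{eq:inside}
t\ge g^*+\epsilon\ \text{ and }\ V(t)\ge\mu(K_j)\quad\Longrightarrow\quad K_j\subset\{f\le t\}.
\end{equation}

Let the \emph{core} $C_j$ be $K_j$ shrunk toward its centroid by the factor $1-\frac1{20d}$. Then
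\begin{equation}\label{eq:core}
\mu(K_j\setminus C_j)\le\mu(K_j)/20 .
\end{equation}

Given points $y_0,\dots,y_d$, put $b_i=y_i-y_0$ and $Q=\{\sum_{i=1}^d\sigma_ib_i:|\sigma_i|\le1\}$. For $\gamma\ge1$, we call these points a \emph{$\gamma$-frame} for a convex body $K$ if, for some $r\in(0,1]$,
\begin{equation}\label{eq:frame}
rQ\subset K-K\subset\gamma rQ,\qquad \gamma r\ge2^{-3H},\qquad K-y_i\subset\gamma Q\quad(0\le i\le d).
\end{equation}
The $b_i$ are then linearly independent. For $p\in(0,1]$, a ladder of height $h$ is \emph{$(\gamma,p)$-good} if two conditions hold for each $1\le j\le h$:
\begin{itemize}
\item $K_j\subset A_j$;
\item $K_j$ has a $\gamma$-frame, each point of which is drawn with probability at least $p$ in a sideways move at level $j$.
\end{itemize}
We write $U\lesssim U'$ when $U\le(\gamma H)^{c'}U'$ for an absolute constant $c'$. Since $H\ge4d$, this absorbs constants and powers of $d$.

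\medskip\noindent\textbf{Part 2: The energy of an excursion.}

Fix any ladder. Give level $j$ the measure $2^j\mu|_{A_j}$. Call the resulting measure on states $\nu$, with inner product $\langle\cdot,\cdot\rangle$. Let $P$ be the substochastic transition kernel of an excursion, and put $a=(1-1/n)/4\in[1/8,1/4]$.

The kernel $P$ is symmetric with respect to $\nu$. For up and down moves this is the identity $2^{j-1}/2=2^j/4$. For sideways moves, the substitution $x'=T_{y,s}(x)$ turns $\min(1,e^{ds})\,dx$ into $\min(1,e^{-ds})\,dx'$. The inverse map is $T_{y,-s}$, and the law of $s$ is symmetric.

Let $\mathbf 1_0$ be the indicator of level $0$. Then $(I-P)1=1/n+a\mathbf 1_0$. For bounded $\varphi$, define
\begin{align}
\En(\varphi)&=\langle\varphi,(I-P)\varphi\rangle-\tfrac1n\langle\varphi,\varphi\rangle\notag\\
&=\frac12\iint\big(\varphi(\xi)-\varphi(\xi')\big)^2\,\nu(d\xi)P(\xi,d\xi')+a\int_X\varphi(x,0)^2\,d\mu.\label{eq:energy}
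\end{align}
Put $G=\sum_{i\ge0}P^i$, so that $G1\le n$, and put $u=G\mathbf 1_0$. By symmetry, the expected number of visits of one excursion to a set of states $S$ is $\int_Su\,d\nu$. The expected length of an excursion is therefore $M=\langle u,1\rangle$.

Applying $G$ to the formula for $(I-P)1$ shows that
\[
q:=1-au=\tfrac1nG1\in[0,1].
\]
Since $(I-P)q=1/n$, we have $\En(q)=\frac1n\langle q,1-q\rangle\le aM/n$. Hence
\begin{equation}\label{eq:q}
0\le u\le8,\qquad \En(q)\le\frac{M}{4n}.
\end{equation}
The second bound involves only the observable quantity $M$. Regions that the walk does not reach contribute nothing to it.

\medskip\noindent\textbf{Part 3: Oscillation on one core.}

Suppose the ladder is $(\gamma,p)$-good. Write $\varphi_j=\varphi(\cdot,j)$ and $m_j=\avg_{C_j}\varphi_j$. We claim that
\begin{equation}\label{eq:poincare}
\avg_{C_j}(\varphi_j-m_j)^2\lesssim\frac wp\,\En(\varphi)\qquad(0\le j\le h).
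\end{equation}
For $j=0$, the last term of \eqref{eq:energy} gives the stronger bound
\begin{equation}\label{eq:ground}
\avg_{C_0}\varphi_0^2\le20w\,\En(\varphi).
\end{equation}

Fix $j\ge1$. Write $K,C,\psi$ for $K_j,C_j,\varphi_j$, let $z$ be the centroid of $K$, and take the frame \eqref{eq:frame}. Put $\eta=r/(200\gamma d^2)$. We have $C+\frac1{20d}(K-z)=K$, and (F2) gives $rQ\subset2d(K-z)$. Therefore
\begin{equation}\label{eq:margin}
C+5\gamma\eta Q\subset K.
\end{equation}
Define
\[
D_i(\sigma)=\int_{C+\eta Q}\big(\psi(x+\sigma b_i)-\psi(x)\big)^2d\mu(x),\qquad D_i=\avg_{|\sigma|\le2\eta}D_i(\sigma).
\]

\emph{Translations control the oscillation.} Use coordinates in the basis $b_1,\dots,b_d$, and let $\bar\psi(x)$ be the mean of $\psi$ over $x+\eta Q$. Changing one coordinate at a time and applying Cauchy--Schwarz gives
\[
\int_C(\psi-\bar\psi)^2d\mu\le2d\sum_iD_i .
\]
Almost everywhere, $\partial_i\bar\psi(x)$ is the mean of
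\[
\frac{\psi(x+v+\eta b_i)-\psi(x+v-\eta b_i)}{2\eta}
\]
over those $v\in\eta Q$ whose $i$th coordinate is zero. Insert the intermediate point $x+v+\sigma b_i$ and average over $|\sigma|\le\eta$. This gives $\int_C(\partial_i\bar\psi)^2d\mu\le D_i/\eta^2$. In these coordinates $C$ has diameter at most $\gamma r\sqrt d$, so (F1) yields
\begin{equation}\label{eq:trans}
\int_C(\psi-m_j)^2d\mu\le\Big(4d+\frac{2d\gamma^2r^2}{\eta^2}\Big)\sum_iD_i\lesssim\sum_iD_i .
\end{equation}

\emph{Two sideways moves make a translation.} For $|\sigma|\le2\eta$, put $s=-\log(1-\sigma)$. Then $|s|\le4\eta$, $|e^s-1|\le4\eta$, and
\[
T_{y_i,-s}\big(T_{y_0,s}(x)\big)=x+\sigma b_i .
\]
Let $x\in C+\eta Q$. By \eqref{eq:frame} and \eqref{eq:margin}, both $x+\sigma b_i$ and the intermediate point $x+(e^s-1)(x-y_0)$ lie in $K$. Define
\[
J_y(s)=\int_{K\cap T_{y,s}^{-1}K}\big(\psi(T_{y,s}x)-\psi(x)\big)^2d\mu(x).
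\]
Then $D_i(\sigma)\le2J_{y_0}(s)+2e^{-ds}J_{y_i}(-s)$. Since $e^{-ds}\le2$ and the derivative of $\sigma$ in $s$ is $e^{-s}\le2$,
\begin{equation}\label{eq:stretch}
D_i\le\frac2\eta\int_{-4\eta}^{4\eta}\big(J_{y_0}(s)+J_{y_i}(s)\big)\,\mathrm ds .
\end{equation}

Let $\ell$ be the largest element of $\{0,\dots,3H\}$ with $2^{-\ell}\ge r$. Then $4\eta\le2^{-\ell}/d$ and $2^{-\ell}\le2\gamma r$. So the density of $s$ in a sideways move is at least $1/(16H\gamma r)$ on $[-4\eta,4\eta]$. A proposal that lands in $K\subset A_j$ is accepted with probability at least $1/e$. Keeping only these moves in \eqref{eq:energy}, we get
\[
\En(\varphi)\ge\frac{a\,2^jp}{32eH\gamma r}\sum_{i=0}^d\int_{-4\eta}^{4\eta}J_{y_i}(s)\,\mathrm ds .
\]
Combine this with \eqref{eq:trans} and \eqref{eq:stretch}, and use $r/\eta\lesssim1$ and $2^j\mu(C)\ge1/(3w)$. This proves \eqref{eq:poincare}.

\medskip\noindent\textbf{Part 4: Resistance from the bottom to the top.}

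For $1\le j\le h$, let $S_j=C_j\cap C_{j-1}$. By \eqref{eq:core},
\[
\mu(S_j)\ge0.85\,\mu(K_j)\ge0.4\,\mu(K_{j-1}).
\]
Moves between levels $j-1$ and $j$ contribute $a2^j\int_{A_j}(\varphi_j-\varphi_{j-1})^2d\mu$ to \eqref{eq:energy}. Hence
\[
\avg_{S_j}(\varphi_j-\varphi_{j-1})^2\le20w\,\En(\varphi).
\]
Now average the identity
\[
m_j-m_{j-1}=(m_j-\varphi_j)+(\varphi_j-\varphi_{j-1})+(\varphi_{j-1}-m_{j-1})
\]
over $S_j$. By \eqref{eq:poincare} we obtain $(m_j-m_{j-1})^2\lesssim(w/p)\En(\varphi)$. Summing at most $H$ increments, and using \eqref{eq:ground} and \eqref{eq:poincare} at the two ends, gives
\begin{equation}\label{eq:R}
\avg_{C_h}\varphi_h^2\le R\,\En(\varphi),\qquad R=(\gamma H)^{c_1}\frac wp ,
\end{equation}
where $c_1$ is an absolute constant. The parts of the levels outside the $K_j$ only add nonnegative terms to $\En$. This is why their shape is irrelevant.

\medskip\noindent\textbf{Part 5: Either a level is crowded or the top core is well visited.}

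For the analysis, we imagine that an interrupted batch is run to completion. A \emph{test set} is a measurable set $S\subset C_h$ with $\mu(S)\ge\mu(K_h)/20$.

\emph{Claim.} Suppose the ladder is $(\gamma,p)$-good and $n\ge80RHB$. Fix at most $(81d)^d$ test sets. Except with probability
\begin{equation}\label{eq:err}
e^{-HB/4}+(81d)^de^{-n/(640R)},
\end{equation}
either some level is crowded, or each test set receives at least $n/(40w)$ visits at level $h$.

To prove this, let $Z$ count the visits of one excursion to a set of states with indicator $\chi$. The Markov property gives
\begin{equation}\label{eq:second}
\E Z^2\le2\langle u\chi,G\chi\rangle .
\end{equation}

Suppose first that $M>4HB$. Taking $\chi=1$ shows that the length of an excursion has second moment at most $2Mn$. By (F4), the completed batch makes more than $nM/2>(H+1)Bn$ visits, except with probability $e^{-M/16}\le e^{-HB/4}$. In that case some level is crowded.

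Suppose now that $M\le4HB$. Let $S$ be a test set and $\chi$ the indicator of $S\times\{h\}$. Put $\beta=2^h\mu(S)\ge1/(40w)$ and $\rho=\chi/\beta$. By \eqref{eq:R},
\begin{equation}\label{eq:dual}
\langle\rho,\varphi\rangle^2\le20R\,\En(\varphi)\quad\text{for every bounded }\varphi .
\end{equation}
Take $\varphi=q$. By \eqref{eq:q}, $\langle\rho,q\rangle^2\le5RM/n\le1/4$. Therefore
\[
\E Z=\beta\langle\rho,u\rangle=\frac\beta a\big(1-\langle\rho,q\rangle\big)\ge2\beta .
\]
Next take $\varphi=G\rho$. Since $\En(G\rho)\le\langle\rho,G\rho\rangle$, inequality \eqref{eq:dual} gives $\langle\rho,G\rho\rangle\le20R$. With \eqref{eq:second} and $u\le8$, this gives $\E Z^2\le320R\beta^2$. By (F4), the set receives at least $n\beta$ visits, except with probability $e^{-n/(640R)}$. A union bound proves the claim.

\medskip\noindent\textbf{Part 6: Obtaining frames.}

\emph{Case (b).} We show that $Y_*$ is a $\kappa$-frame for every $K_j$. Here $Q=[-1,1]^d$. Roundness is preserved by shrinking, so it gives the first condition in \eqref{eq:frame}. The inclusion $K_j\subset[0,1]^d$ gives $r\le1$ and the third condition. Finally, $K_j$ lies in a cube of side $\kappa r$, so
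\[
\kappa r\ge(\vol K_j)^{1/d}\ge2^{-2H-1}/d\ge2^{-3H}.
\]
In this case we take $\gamma=\kappa$ and $p=1/(2d+2)$.

\emph{Case (a).} Fix $h<H$. Use affine coordinates in which $K=K_{h+1}$ satisfies the hypothesis of (F3). Take a $\frac1{40d}$-net of the unit sphere with at most $(81d)^d$ points. For $v$ in the net, put
\[
S_v=C_h\cap\{x\in K:\ v\cdot x\ge1/10\}.
\]
By (F3) and \eqref{eq:core},
\[
\mu(S_v)\ge\Big(\frac1e-\frac1{10}-\frac1{10}\Big)\mu(K)\ge\frac{\mu(K_h)}{20}.
\]
So each $S_v$ is a test set.

Suppose that $Y_{h+1}$ meets every $S_v$, and put $Y=Y_{h+1}\cap K$. Since $K\subset\mathbb B(2d)$, every unit vector $v$ satisfies $\max_{y\in Y}v\cdot y\ge1/20$. Thus the convex hull of $Y$ contains $\mathbb B(1/20)$.

Fix $y_0\in Y$ and choose $y_1,\dots,y_d\in Y$ to maximize $|\det(b_1,\dots,b_d)|$. By Cramer's rule, $Y\subset y_0+Q$. Since $Q$ is symmetric and convex, and $|b_i|\le4d$, it follows that $\mathbb B(1/20)\subset Q\subset\mathbb B(4d^2)$. Hence
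\[
\frac1{2d^2}\,Q\subset\mathbb B(2)\subset K-K\subset\mathbb B(4d)\subset80d\,Q .
\]
Also $K-y_i\subset K-K$. So these points form a $160d^3$-frame for $K$, with $r=1/(2d^2)$. In this case we take $\gamma=160d^3$ and $p=1/(2N)$. The algorithm does not need to know which anchors form the frame.

It remains to check that $Y_{h+1}$ meets every $S_v$. Suppose no level is crowded and each $S_v$ receives at least $n/(40w)$ visits at level $h$. Then each $S_v$ holds at least a fraction $1/(40wB)$ of the visits to that level. The probability that $Y_{h+1}$ misses one of them is at most
\begin{equation}\label{eq:err2}
(81d)^de^{-N/(40wB)}.
\end{equation}

\medskip\noindent\textbf{Part 7: The whole algorithm.}

There are at most $H$ calls to \textsc{Search}. Within a call, every pass except the last lowers a threshold, and each of the $H$ thresholds can be lowered at most $H$ times. The total number of batches is thus at most $H(H^2+1)(H+1)\le2H^4$. Each batch makes at most $2HBn$ visits, which gives the bound $800H^{10}n$.

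We now fix $c$. In case (a), $N\le2\sqrt n$, so
\[
\frac nR\ge\frac{\sqrt n}{4(160d^3H)^{c_1}w},\qquad \frac Nw\ge H^{c/2}.
\]
In case (b), $n/R\ge(\kappa H)^{c-c_1}/(2d+2)$. For a large enough absolute constant $c$, we therefore have $n\ge80RHB$, and \eqref{eq:err} is at most $1/(40H^4)$. In case (a) the same bound holds for \eqref{eq:err2}.

Call a batch \emph{misleading} if it has a crowded level $j$ with $2^j\mu(A_j)\le1$. This includes a crowded level $0$. By \eqref{eq:q}, such a level receives at most $8n$ visits in expectation. By Markov's inequality, a batch is misleading with conditional probability at most $8(H+1)/B\le1/(20H^4)$.

For each batch run on a good ladder, apply the claim of Part 5, conditionally on the past. If $h=H$, use the single test set $C_H$. If $h<H$ and we are in case (a), use the sets $S_v$ together with \eqref{eq:err2}. With probability at least
\[
1-2H^4\Big(\frac1{20H^4}+\frac2{40H^4}\Big)=\frac45 ,
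\]
no batch is misleading and none of these exceptional events occurs. Assume this from now on, and consider a call with $t\ge g^*+\epsilon$.

\emph{The inclusions $K_j\subset A_j$ hold throughout the call.} We have $(1+\frac1{2d})^H\ge2^{H/(2d)}\ge2/\epsilon$, so $\theta_H\ge1$. Then $V(\theta_H)\ge1/w$ by \eqref{eq:w}, and \eqref{eq:inside} gives the inclusions at the start.

Suppose that level $j$ is crowded while $\tau_j=\theta_i$. The batch is not misleading, so $V(\theta_i)\ge\mu(A_j)/w>2^{-j}/w$. Since $t\ge g^*+\epsilon$,
\[
\theta_i-g^*\le\Big(1+\frac1{2d}\Big)(\theta_{i-1}-g^*).
\]
By \eqref{eq:scale}, $V(\theta_{i-1})\ge V(\theta_i)/2\ge\mu(K_j)$. By \eqref{eq:inside}, all $K_{j'}$ with $j'\ge j$ lie in $\{f\le\theta_{i-1}\}$. So the update preserves the inclusions.

\emph{The call succeeds.} By Part 6 and induction on $h$, every ladder used in a pass is good. Level $0$ is never crowded. The call could therefore fail only after an uncrowded batch of height $H$. Such a batch visits $C_H\subset\{f\le g^*+\epsilon\}$, so it sees a value at most $t$, and the call returns success.

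Thus $t_-\le g^*+\epsilon$ throughout the bisection. This holds initially because $g^*\ge0$. The best value seen is at most $t_+$, and at the end $t_+\le t_-+\epsilon\le g^*+2\epsilon$.
\end{proof}

Independent repetitions reduce the failure probability geometrically, since we may keep the best output. The quantities $w$, $L$ and $\kappa$ need not be known. Run the algorithm for all admissible pairs $(H,n)$ of powers of two, in increasing order of $H^{10}n$. A pair of cost $T$ is then completed within $O(T\log T)$ visits, and the logarithm is absorbed by the polynomial factor.

\section{Results and Discussion}

The comparisons in this section are mathematical. We report no numerical experiments.

\subsection{Ladder Search vs Lipschitz Methods}

\begin{corollary}\label{lip}
Let $f:[0,1]^d\to[0,1]$ be $k$-Lipschitz for the sup norm, with $k\ge1$, and let $x^*$ be a global minimizer. Let $w$ be the volume ratio of the cone $g(x)=f(x^*)+k\|x-x^*\|_\infty$. Without knowing $k$, Ladder Search finds a global $2\epsilon$-minimizer with probability at least $4/5$ in time $w\cdot\mathrm{poly}(d,\log(k/\epsilon))$. Moreover,
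\[
w\le\mathcal I:=\int_{[0,1]^d}\frac{k^d\,dx}{\max\big(f(x)-f(x^*),\,\epsilon\big)^d}.
\]
\end{corollary}

\begin{proof}
The set $\{g\le g^*+t\}$ is a box with sides between $\min(1,t/k)$ and $\min(1,2t/k)$. So $g$ is $2$-round, and Theorem \ref{main}(b) applies with $L=k$. For $\epsilon\le t\le k$, the ratio in \eqref{eq:w} at level $g^*+t$ is at most $(k/t)^d\vol\{f\le g^*+t\}\le\mathcal I$. For $t>k$ it equals $1\le\mathcal I$.
\end{proof}

The quantity $\mathcal I$ is within a factor $2^d$ of the integral in \cite{bcg}. Up to a polynomial factor, we thus recover that bound for the task of finding a minimizer.

The volume ratio can be far smaller than $\mathcal I$. For the sup-norm distance to the center of the cube, with $k=1$, we have $w=1$ and $\mathcal I\ge2^d$. Theorem \ref{main}(a) also allows majorants other than cones. For $f(x)=|x_1-1/2|$, the choice $g=f$ gives $w=1$, while $\mathcal I\ge2\epsilon^{1-d}$.

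\subsection{Benchmarking with Convex and Multimodal Guarantees}

Start from any convex function and lower it arbitrarily, without lowering its minimum, so that no sublevel set grows in volume by more than a factor $\mathrm{poly}(d)$. Theorem \ref{main} minimizes the result in polynomial time. The following class is a concrete instance of the theorem.

\begin{corollary}\label{wells}
Let $X$ be the ball inscribed in the cube, with center $o$. Let $\phi:\mathbb R^d\to[0,\infty)$ be convex with $\phi(0)=0$, and let
\[
F(x)=\min_{1\le i\le m}\big\{\alpha_i+\phi(U_i(x-z_i))\big\},
\]
where the $U_i$ are orthogonal and $|z_i-o|\le1/(4d+2)$. Suppose that $\phi\le L$ on $\mathbb B(1)$, with $L\ge1$, and that $f:X\to[0,1]$ is Borel with $|f-F|\le\epsilon/d$. Then Ladder Search finds a global $4\epsilon$-minimizer of $f$ with probability at least $4/5$ in time $m^2\,\mathrm{poly}(d,\log(L/\epsilon))$.
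\end{corollary}

\begin{proof}
Assume $\alpha_1=\min_i\alpha_i$, and take $g(x)=\alpha_1+\phi(U_1(x-z_1))+\epsilon/d$. Then $g\ge f$ and $g^*\le\inf f+2\epsilon$.

Put $\rho_\pm=\frac12\pm\frac1{4d+2}$, so that $\rho_+/\rho_-=1+1/d$. Let $W$ be a convex set containing $0$. For each $i$, the volume of $X\cap(z_i+U_i^{-1}W)$ lies between those of $W\cap\mathbb B(\rho_-)$ and $W\cap\mathbb B(\rho_+)$. These two volumes differ by a factor of at most $(1+1/d)^d\le e$.

For $t\ge g^*+\epsilon$, apply this to $W=\{\phi\le t-\alpha_1+\epsilon/d\}$ and use \eqref{eq:scale}:
\[
\mu\{f\le t\}\le e\,m\,V(t+2\epsilon/d)\le e^3m\,V(t).
\]
So $w\le e^3m$, and Theorem \ref{main}(a) applies.
\end{proof}

The case $m=1$ recovers polynomial-time minimization of approximately convex functions \cite{blnr}. For larger $m$, the wells may be nonsmooth, badly conditioned and differently oriented, whereas the sampling guarantee of \cite{glr} concerns translates of one smooth, strongly convex well. For a function defined on all of $\mathbb R^d$, the condition on the $z_i$ is met by enlarging the search ball by a factor $2d+1$ and rescaling.

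\subsection{Optimality of the Volume Ratio}

The classical hidden-well argument shows that the linear dependence on $w$ in Theorem \ref{main}(b) cannot be improved, in any dimension.

\begin{theorem}\label{lower}
Let $d\ge1$, let $\epsilon<1/4$, and let $w$ be a power of two. There is a family of objectives on the cube, each with a $4$-round convex majorant of volume ratio $w$, with $g^*=\min f$ and $L\le w$, that has the following property. Any randomized algorithm that finds a $2\epsilon$-minimizer of each member with probability at least $4/5$ needs a budget of at least $4w/5-1$ evaluations.
\end{theorem}

\begin{proof}
Partition the cube into $w$ congruent boxes with sides $1/k_1,\dots,1/k_d$, where the $k_i$ are powers of two within a factor $2$ of each other. Let $z$ be the center of a uniformly random box, and put
\[
g(x)=\max_ik_i|x_i-z_i|,\qquad f=\min(g,1/2).
\]
The sublevel sets of $g$ are boxes whose sides differ by a factor of at most $4$. The ratio in \eqref{eq:w} equals $1$ for $t<1/2$, equals $w$ at $t=1/2$, and is at most $w$ afterwards.

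Outside the interior of the chosen box we have $f=1/2>2\epsilon$. Fix the random seed of an algorithm with budget $T$, and run it on the constant function $1/2$. Its queries and its output meet the interiors of at most $T+1$ boxes. It fails whenever the chosen box is not one of these. Its success probability is therefore at most $(T+1)/w$.
\end{proof}

\section{Conclusion}

We have shown that a function of many variables can be minimized globally, from its values alone, in time polynomial in the dimension, in $\log(L/\epsilon)$ and in the volume ratio of a convex majorant that touches it at a global minimizer. The number of local minima, the barriers between them and the conditioning of the majorant do not enter this bound. For well-rounded majorants, including Lipschitz cones, the dependence on the ratio is linear and optimal.

Three limitations remain. The algorithm gives no certificate of optimality. The polynomial factor has high degree, and we have not tried to reduce it. Finally, for majorants of arbitrary shape, Theorems \ref{main} and \ref{lower} place the optimal exponent of $w$ between $1$ and $2$, and we leave its value open.

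\end{document}
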